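# FedBisect: The Minimax Round Complexity of Constrained Federated Optimization with Compression, Local Steps and Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many rounds are needed for nonsmooth convex federated optimization with a functional constraint, bidirectional contractive compression, local steps and random client sampling. The upper and lower bounds match in all parameters simultaneously. Compared with the main theorem of FedSGM, our guarantee has no error floor, improves with the number $E$ of local steps, and contains no product of the uplink and downlink accuracies $q$ and $q_0$. When $m$ of $n$ clients participate and compress independently, the leading error after $T$ rounds is $\widetilde\Theta(1/\sqrt{\rho ET})$, where $\rho=\max\{m/n,\min\{q_0,mq\}\}$. Thus neither compression nor partial participation alone slows the leading term, but together they do. We also settle the case of compressors that share a random seed. The lower bounds hold for randomized algorithms without a linear-span assumption.

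## 1 Introduction

Consider the problem

$$w^*\in\arg\min_{w\in\mathcal X}\Big\{f(w):=\tfrac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\tfrac1n\sum_{j=1}^ng_j(w)\le0\Big\},\tag{1}$$

where client $j$ holds convex $G$-Lipschitz functions $f_j,g_j$ and $\mathcal X$ has diameter at most $D$. An *$\epsilon$-solution* is a point $\bar w\in\mathcal X$ with $f(\bar w)-f(w^*)\le\epsilon$ and $g(\bar w)\le\epsilon$. Write $\kappa=DG/\epsilon$. The following features make (1) difficult.

• **The constraint.** No party can evaluate $g$ alone, and a Lagrange multiplier need not exist.

• **Compression.** Every transmitted vector passes through a possibly biased compressor.

• **Local steps and sampling.** Only $m$ random clients work in a round, each making at most $E$ oracle calls.

**Limitations of existing approaches.** FedSGM (2026) treats these features together by switching between objective and constraint subgradients. Its error bound grows with $E$, multiplies the two compression penalties, and contains a term of order $\sigma\sqrt{\log(T/\delta)/m}$ that does not vanish. Upadhyay et al. (2026) remove this floor by tracking the constraint, at rate $\widetilde O(T^{-1/3}/\sqrt{qq_0})$ with one local step. Under full participation, Islamov et al. (2025) state the rate $O(DG/\sqrt{qq_0T})$ and ask whether the product can be avoided. None of these bounds identifies the complexity of (1). Appendix B discusses further work.

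**Contributions: FedBisect**

1. **A faster method.** FedBisect reaches every accuracy with high probability, without Slater's condition. It allows randomized compressors and noisy oracles (Theorem 1).
2. **A matching lower bound.** Every term in its round complexity is necessary (Theorem 2).
3. **An interaction between compression and sampling.** The two enter the leading term through a single parameter $\rho$, which equals one when either is absent.

The table compares round counts for exact oracles, independent compressors, $q,q_0\le1/2$ and $\sigma\le DG$. Logarithms are omitted.

| | FedSGM, Theorem 1 | This paper (upper and lower bound) |
|---|---|---|
| $m=n$ | $\kappa^2\big(E+\frac1{qq_0}\big)$ | $\frac{\kappa^2}{E}+\frac\kappa{q_0}+\frac{\kappa\min\{\sqrt n,\kappa\}}{nq}$ |
| $m<n$ | $\kappa^2\big(E+\frac n{mq^2q_0}\big)$, only for $\epsilon\gtrsim\frac\sigma{\sqrt m}$ | $\frac{\kappa^2}{\rho E}+\frac\kappa{q_0}+\frac{\kappa\min\{\sqrt n,\kappa\}}{mq}$ |

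## 2 Problem Setup and Preliminaries

**Notation.** $\Pi_{\mathcal X}$ is Euclidean projection. The participating sets $\mathcal S_t$ are independent uniform $m$-subsets of $\{1,\dots,n\}$, and $\hat G(w)=\frac1m\sum_{j\in\mathcal S_t}g_j(w)$. The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and contains a known point $w_0$. All $f_j,g_j$ are convex and $G$-Lipschitz on $\mathcal X$, and (1) is feasible.*

**Assumption 2.** *An oracle call by client $j$ at $w\in\mathcal X$ returns unbiased estimates of subgradients of $f_j$ and $g_j$, each with second moment at most $G^2$. It also returns an unbiased estimate of $g_j(w)$ with variance at most $\sigma_b^2$. Different calls use independent randomness.*

The exact oracles in the main theorem of FedSGM are a special case, with $\sigma_b=0$.

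**Assumption 3.** *For some $q_0,q\in(0,1]$, the server and client compressors satisfy*
$$\mathbb E\|\mathcal C_0(u)-u\|^2\le(1-q_0)\|u\|^2,\qquad\mathbb E\|\mathcal C_j(u)-u\|^2\le(1-q)\|u\|^2.$$
*Their randomness is fresh in each round and independent of sampling and oracle noise. A sender sees the transmitted output and can privately evaluate independent copies of its compressor.*

We distinguish two regimes.

- In the **independent regime**, different clients' compressors are independent. This includes all deterministic compressors, such as Top-$K$.
- In the **shared regime**, they are independent given a common seed that the clients know by the end of the round, as with a common Rand-$K$ mask. If $m=n$, arbitrary dependence is allowed.

**Assumption 4.** $\mathbb E(\hat G(w_0)-g(w_0))^2\le\sigma^2/m$.

This follows from the sub-Gaussian assumption of FedSGM.

**Protocols.** In each round the server broadcasts one vector through $\mathcal C_0$ to all clients. Each $j\in\mathcal S_t$ then makes at most $E$ adaptive oracle calls and uploads one vector through $\mathcal C_j$. The parties have memory and public randomness, and the server produces the output.

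Each transmission may also carry an uncompressed *side message*, a finite bit string. The expected total length of these messages must have a bound independent of $d$. That bound may depend on the other parameters and on $\max_j|g_j(w_0)|$. FedBisect uses side messages only for control bits and rounded scalars.

## 3 FedBisect

Define
$$p=\begin{cases}\min\{q_0,mq\}&\text{in the independent regime},\\ \min\{q_0,q\}&\text{in the shared regime},\end{cases}\qquad\rho=\max\{m/n,\,p\},$$
$$\mathcal T=\frac{\kappa^2}{\rho E}+\frac\kappa p+\frac{\kappa\min\{\sqrt n,\kappa\}}{mq}+\frac1m\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}+\frac{\sigma_b^2}{mE\epsilon^2}.\tag{2}$$

### 3.1 Upper Bound

**Theorem 1.** *Let Assumptions 1–4 hold, $0<\epsilon\le DG$ and $\delta\in(0,1)$. Put $\ell=\ln(4n\kappa/\delta)$. In either regime, Algorithm 1 stops within $O(\ell^4\mathcal T)$ rounds and returns an $\epsilon$-solution with probability at least $1-\delta$.*

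The method minimizes $h^\lambda=(1-\lambda)f+\lambda g$ for fixed weights $\lambda\in[0,1]$, chosen by bisection. Write $h_j=(1-\lambda)f_j+\lambda g_j$. The parameters are
$$\alpha=\frac\epsilon6,\qquad R=\Big\lceil\frac{1000DG}\alpha\Big\rceil,\qquad N=\begin{cases}\min\{E,R\}&\text{if }p\ge m/n,\\R&\text{otherwise},\end{cases}$$
$$B=\max\{1,\min\{N,\lfloor R/\sqrt n\rfloor\}\},\qquad M=N+B+1,$$
$$\mu=\frac D{GR},\qquad\eta=\frac{\mu N}2,\qquad J=\Big\lceil\frac{R^2}{NB}\Big\rceil,\qquad b=\frac{2N}B.$$

*Residual transmission* of a vector $u$ (Huang et al., 2022) starts from $\hat u_0=0$ and sets $\hat u_{k+1}=\hat u_k+\mathcal C(u-\hat u_k)$, using one message per step. For a compressor of accuracy $q$, induction gives
$$\mathbb E\|\hat u_k-u\|^2\le(1-q)^k\|u\|^2.\tag{3}$$

We use three subroutines.

• **Broadcast$(x)$** sends $x-w_0$ by residual transmission for $\lceil2\ln(RN)/q_0\rceil$ rounds. Every party adds $w_0$ and projects, obtaining a common $\hat x\in\mathcal X$. By (3), $\mathbb E\|\hat x-x\|\le D/(RN)=\mu G/N$.

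• **Local$(x)$** runs Broadcast$(x)$. Starting from $\bar\nu_0=0$, client $j$ then makes $N$ calls:
$$\xi_k=\Pi_{\mathcal X}(\hat x-\mu\bar\nu_k),\qquad\bar\nu_{k+1}=(1-\beta_k)\bar\nu_k+\beta_k\nu_k,\qquad\beta_k=\tfrac2{k+2}.$$
Here $\nu_k$ is its subgradient estimate for $h_j$ at $\xi_k$. The result is $s_j=(\hat x-\xi_N)/\mu$. If $N>E$, the server waits until every client has participated $\lceil N/E\rceil$ times. If $N\le E$, there is no wait, and a client computes $s_j$ when it first needs to upload. In both cases we may regard all $s_j$ as defined before the uploads, independently of the subsequent sampling.

• **Aggregate** estimates the mean of the clients' vectors as in Lemma 3.

---
**Algorithm 1** FedBisect

*Probe$(\lambda)$:* Run Solve$(\lambda)$ independently $O(\ell)$ times. At each result, estimate $h^\lambda(w)-h^\lambda(w_0)$ and $g(w)$ to accuracy $\alpha$ (Lemma 6). Return the point with the smallest first estimate, together with its second estimate $\hat g$.

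1. Set $\lambda_-=0$ and $(w_-,\hat g_-)=\mathrm{Probe}(0)$. If $\hat g_-\le5\alpha$, return $w_-$.
2. Set $\lambda_+=1$ and $(w_+,\hat g_+)=\mathrm{Probe}(1)$.
3. While $\lambda_+-\lambda_->\alpha/(2DG)$, probe the midpoint. If $\hat g>5\alpha$, it replaces $(\lambda_-,w_-,\hat g_-)$. Otherwise it replaces $(\lambda_+,w_+,\hat g_+)$.
4. Choose $\omega\in[0,1]$ with $\omega\hat g_-+(1-\omega)\hat g_+=5\alpha$, taking $\omega=0$ if none exists. Return $\bar w=\omega w_-+(1-\omega)w_+$.

---
**Algorithm 2** Solve$(\lambda)$

Set $w=w_0$. Run the following *stage* $\lceil\log_2R\rceil$ times, then return Broadcast$(w)$.

1. Set $y=z=\tilde w=w$.
2. Run the following *epoch* $4B$ times.
   - If $n\le R^2$, run Local$(\tilde w)$. Every client uploads its result by residual transmission over $\lceil\ln(2N)/q\rceil$ participations, and $c_j$ is the received vector. If $n>R^2$, set all $c_j=0$.
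   - Repeat $J$ times:
     - $x=(z+Ny+B\tilde w)/M$ and $(s_j)_j=\mathrm{Local}(x)$;
     - $v=\frac1n\sum_jc_j+\mathrm{Aggregate}((s_j-c_j)_j)$;
     - $z^+=\Pi_{\mathcal X}(z-\eta v)$ and $y^+=(z^++Ny+B\tilde w)/M$;
     - $(y,z)\leftarrow(y^+,z^+)$.
   - Replace $\tilde w$ by the average of this epoch's points $y^+$.
3. Replace $w$ by the average of this stage's points $y^+$.

---

### 3.2 Lower Bound

**Theorem 2.** *Let $n\ge2$ and $\kappa\ge128$, and fix either regime. Suppose a $T$-round protocol returns an $\epsilon$-solution with probability at least $3/4$ in every dimension, for all instances and compressors satisfying Assumptions 1–4. Then $T\gtrsim\mathcal T/\ln n$. The factor $\ln n$ is needed only for the first term of (2).*

Both theorems are proved in Appendix A. We next describe what they imply.

**Rate form.** For $\sigma_b=0$ and $\sigma\le DG$, the minimax error in the nontrivial range is, up to logarithms,
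$$DG\left(\frac1{\sqrt{\rho ET}}+\frac1{pT}+\min\Big\{\frac{\sqrt n}{mqT},\frac1{\sqrt{mqT}}\Big\}\right).$$

**Full participation**, i.e., $m=n$. Here $\rho=1$. With exact oracles, $\widetilde O(\kappa^2/E+\kappa/q+\kappa/q_0)$ rounds suffice under any dependence between compressors. The two compression costs add and are of lower order.

**No compression**, i.e., $q=q_0=1$. Again $\rho=1$, so the leading error is $DG/\sqrt{ET}$ even when $m=1$. The corresponding term for FedSGM is $DG\sqrt{E/T}$.

**Compression with partial participation.** Take $E=1$, $\sigma=\sigma_b=0$ and $\kappa\ge n$. Setting only $m=1$ costs $\widetilde\Theta(\kappa^2)$ rounds, and so does setting only $q=q_0=1/n$. Imposing both costs $\widetilde\Theta(n\kappa^2)$ rounds.

**Shared randomness.** In the worst case, a common uplink seed has the same effect as replacing $q_0$ by $\min\{q_0,q\}$.

**Principal theoretical hurdles.** Nonsmooth optimization requires about $\kappa^2$ *sequential* oracle calls. Such a sequence can stay with one client, who is active in a fraction $m/n$ of the rounds. It can also pass between clients through the server, at rate $p$. The lower bound must show that mixing these routes gains at most a logarithm.

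The upper bound must attain the better route although clients have different functions and, when $N\le E$, most of them miss any given update. We limit the momentum weight to the number $N$ of local calls. The local errors, of order $1/N$, are then amplified by at most $O(N)$, while variance reduction still gives the optimal uplink term.

## 4 Conclusion, Limitations, and Future Works

Expression (2) is the round complexity of (1) up to logarithms. We have not optimized those logarithms, so FedSGM has the smaller bound in cases where it is already optimal, such as $m=n$ and $E=q=q_0=1$. The lower bound is a worst case over dimensions and compressors. It uses random erasures and makes no claim about Top-$K$ specifically. Our method needs known parameters and clients that keep state and project onto $\mathcal X$, and we have not tested it empirically. Removing the logarithms and handling many constraints are natural next steps.

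# Appendix

## A Theorems and Lemmas

### A.1 Lemmas

**Lemma 1 (Waiting).** *For an integer $a\ge1$, the expected time until every client has participated $a$ times is $O(\frac nm(a+\ln n))$.*

*Proof.* A client's count $Z$ after $t$ rounds is $\mathrm{Binomial}(t,m/n)$. Hence $\mathbb P(Z<a)\le\exp(a)\,\mathbb E\exp(-Z)\le\exp(a-\frac{tm}{2n})$. Sum $\min\{1,n\exp(a-\frac{tm}{2n})\}$ over $t\ge0$. ∎

**Lemma 2 (One unbiased message).** *A client holding $u$ can, with one upload, give the server a vector $Q(u)$ with $\mathbb EQ(u)=u$ and $\mathbb E\|Q(u)\|^2\le\frac2q\|u\|^2$.*

*Proof.* Let $e_0=u$, $a_k=\frac12\mathcal C(e_k)$ and $e_{k+1}=e_k-a_k$, with fresh randomness at each step. Put $\vartheta=1-q/2$ and $V_k=\mathbb E\|e_k\|^2$. The identity $\|e-c/2\|^2+\|c/2\|^2=\frac12\|e\|^2+\frac12\|e-c\|^2$ gives
$$\mathbb E\|a_k\|^2\le\vartheta V_k-V_{k+1}.\tag{4}$$
In particular $V_k\le\vartheta^kV_0$.

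Draw a public index $I\ge0$ with probabilities $\pi_k=\frac q2\vartheta^k$. The client computes $e_I$ privately and uploads $\mathcal C(e_I)$. The server sets $Q=a_I/\pi_I$. By (4),
$$\mathbb E\|Q\|^2\le\frac2q\sum_{k\ge0}\big(\vartheta^{1-k}V_k-\vartheta^{-k}V_{k+1}\big)\le\frac2qV_0.$$
Also $\mathbb EQ=\sum_k\mathbb E(e_k-e_{k+1})=u$. ∎

**Lemma 3 (Aggregate).** *Fix client vectors $u_j$ with mean $\bar u$, and let $U=\frac1n\sum_j\|u_j\|^2$. In $O(\ell(\frac1p+\frac b{mq}))$ rounds the server obtains an unbiased estimate of $\bar u$ with mean squared error at most $U/b$.*

*Proof.* In the independent regime, one round gives the unbiased estimate $\frac1m\sum_{j\in\mathcal S_t}Q(u_j)$. Conditioning on $\mathcal S_t$ shows that its variance is at most
$$\frac1{mn}\sum_j\mathbb E\|Q(u_j)-u_j\|^2+\frac Um\le\frac{2U}{mq}.$$
Average over $\lceil2b/(mq)\rceil$ rounds.

In the shared regime, let $t_0=\lceil\frac2q\ln m\rceil$. For each client define $(e_{j,t},a_{j,t})$ as in Lemma 2, starting from $u_j$ and using the seed of round $t$ at step $t$, *whether or not the client is sampled*. A sampled client reconstructs any missed steps from the past seeds and uploads $\mathcal C_j(e_{j,t})$. If $m=n$, no step is missed and no seed is needed.

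The array $(a_{j,t})$ is independent of the sampling. Given this array, $\sum_{t<t_0}\frac1m\sum_{j\in\mathcal S_t}a_{j,t}$ has mean $\bar u-\frac1n\sum_je_{j,t_0}$. By (4), its expected conditional variance is at most $\frac1{mn}\sum_{j,t}\mathbb E\|a_{j,t}\|^2\le U/m$.

Estimate the missing mean by averaging $\frac1m\sum_{j\in\mathcal S_t}Q(e_{j,t_0})$ over $\lceil2/q\rceil$ more rounds. This is conditionally unbiased. By Jensen's inequality within each round, its mean squared error is at most $\frac1n\sum_j\mathbb E\|e_{j,t_0}\|^2\le U/m$. The two errors are orthogonal, so the sum of the two estimates has variance at most $2U/m$. Average $\lceil2b/m\rceil$ independent repetitions. ∎

For fixed $\lambda$, define the Moreau envelopes
$$H_j(w)=\min_{\xi\in\mathcal X}\Big\{h_j(\xi)+\frac{\|\xi-w\|^2}{2\mu}\Big\},\qquad H=\frac1n\sum_jH_j.$$
Each $H_j$ is convex and $1/\mu$-smooth, with $\nabla H_j(w)=(w-\xi)/\mu$ at the minimizer $\xi$ (Beck, 2017, Chapter 6). For $w\in\mathcal X$, strong convexity gives $\|w-\xi\|^2/\mu\le h_j(w)-h_j(\xi)\le G\|w-\xi\|$. Consequently, on $\mathcal X$,
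$$\|\nabla H_j\|\le G,\qquad h_j-\mu G^2/2\le H_j\le h_j.\tag{5}$$

**Lemma 4 (Local steps).** *Fix $x,w\in\mathcal X$. The output of Local$(x)$ satisfies $\mathbb E\|s_j\|^2\le G^2$ and*
$$\langle\mathbb Es_j,w-x\rangle\le H_j(w)-H_j(x)-\frac\mu2\mathbb E\|s_j-\nabla H_j(w)\|^2+\frac{10\mu G^2}N.\tag{6}$$
*In particular, taking $w=x$ gives $\mathbb E\|s_j-\nabla H_j(x)\|^2\le20G^2/N$.*

*Proof.* First condition on $\hat x$. By convexity, $\mathbb E\|\bar\nu_k\|^2\le G^2$. Since $\hat x\in\mathcal X$, we have $\|s_j\|\le\|\bar\nu_N\|$, which proves the first claim.

Let $\phi(\xi)=\|\xi-\hat x\|^2/(2\mu)$. Define affine functions by $A_0=0$ and
$$A_{k+1}(\xi)=(1-\beta_k)A_k(\xi)+\beta_k\big(h_j(\xi_k)+\langle\nu_k,\xi-\xi_k\rangle\big).$$
The slope of $A_k$ is $\bar\nu_k$, so $\xi_k$ minimizes $A_k+\phi$ over $\mathcal X$. Call the minimum $\Lambda_k$. For $\xi\in\mathcal X$,
$$(A_k+\phi)(\xi)\ge\Lambda_k+\|\xi-\xi_k\|^2/(2\mu).\tag{7}$$
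Moreover, $h_j(\xi_k)-A_k(\xi_k)=(h_j+\phi)(\xi_k)-\Lambda_k\ge H_j(\hat x)-\Lambda_k$. Adding $A_{k+1}-A_k$ to (7) and minimizing gives
$$\Lambda_{k+1}\ge\Lambda_k+\beta_k(H_j(\hat x)-\Lambda_k)-\tfrac12\mu\beta_k^2\|\nu_k-\bar\nu_k\|^2.$$
Thus $d_k=H_j(\hat x)-\mathbb E\Lambda_k$ obeys $d_{k+1}\le(1-\beta_k)d_k+2\mu G^2\beta_k^2$. As $\beta_0=1$, induction yields $d_N\le8\mu G^2/(N+2)$.

Now let $\xi$ be the minimizer defining $H_j(w)$. It is deterministic, so $\mathbb EA_N(\xi)\le h_j(\xi)$. Expanding squares shows that
$$\frac{\|\xi-\xi_N\|^2+\|\xi-w\|^2-\|\xi-\hat x\|^2}{2\mu}=\langle s_j,w-\hat x\rangle+\frac\mu2\|s_j-\nabla H_j(w)\|^2.$$
With (7) at $k=N$, this gives
$$H_j(w)\ge H_j(\hat x)+\langle\mathbb Es_j,w-\hat x\rangle+\frac\mu2\mathbb E\|s_j-\nabla H_j(w)\|^2-\frac{8\mu G^2}N.$$
Replacing $\hat x$ by $x$ in the first two terms costs at most $2G\|\hat x-x\|$. Its expectation is at most $2\mu G^2/N$, which proves (6). ∎

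**Lemma 5 (Solve).** *The output $\hat w$ of Algorithm 2 satisfies $\mathbb Eh^\lambda(\hat w)-\min_{\mathcal X}h^\lambda\le115DG/R$. The expected number of rounds is $O(\ell^2\mathcal T)$.*

*Proof.* Let $u$ minimize $H$ over $\mathcal X$, and write $\Delta(w)=H(w)-H(u)$. All iterates lie in $\mathcal X$. Also $1\le B\le N\le R$ and $M\le3N$.

**One iteration.** Since $y^+-x=(z^+-z)/M$ and $\eta\le\mu M/2$, smoothness gives
$$MH(y^+)\le MH(x)+\langle\nabla H(x),z^+-z\rangle+\frac{\|z^+-z\|^2}{4\eta}.$$
The projection step gives
$$\langle v,z^+-u\rangle\le P-\frac{\|z^+-z\|^2}{2\eta},\qquad P:=\frac{\|z-u\|^2-\|z^+-u\|^2}{2\eta}.$$
Applying Young's inequality to $\langle\nabla H(x)-v,z^+-z\rangle$, we obtain
$$MH(y^+)\le MH(x)+\langle v,u-z\rangle+\eta\|v-\nabla H(x)\|^2+P.\tag{8}$$

Let $W=\frac1n\sum_j\mathbb E\|s_j-\nabla H_j(\tilde w)\|^2$, and note that
$$u-z=(u-x)+N(y-x)+B(\tilde w-x).$$
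Given the past and the $s_j$, the vector $v$ has mean $\frac1n\sum_js_j$. Apply (6), conditionally on the past, at $w=u,y,\tilde w$. This gives
$$\mathbb E\langle v,u-z\rangle\le\mathbb E\big[H(u)+NH(y)+BH(\tilde w)-MH(x)\big]-\frac{\mu B}2W+30\mu G^2.\tag{9}$$
Since $\eta/b=\mu B/4$, Lemmas 3 and 4 give
$$\eta\,\mathbb E\|v-\nabla H(x)\|^2\le10\mu G^2+\frac{\mu B}{4n}\sum_j\mathbb E\|s_j-c_j\|^2.\tag{10}$$

If $n\le R^2$, then (3) and Lemma 4 give $\mathbb E\|c_j-\nabla H_j(\tilde w)\|^2\le(1+\sqrt{20})^2G^2/N\le30G^2/N$. The last term of (10) is then at most $\frac{\mu B}2W+15\mu G^2$. If $n>R^2$, then $B=1$ and $c_j=0$, so it is at most $\mu G^2/4$. In both cases (8)–(10) yield
$$M\,\mathbb E\Delta(y^+)\le N\,\mathbb E\Delta(y)+B\,\mathbb E\Delta(\tilde w)+\mathbb EP+55\mu G^2.\tag{11}$$

**One stage.** A stage has $K=4BJ\in[4R^2/N,\,8R^2/N]$ iterations, producing $y_1,\dots,y_K$. Sum (11) over them. In each epoch after the first, convexity bounds $J\Delta(\tilde w)$ by the sum of $\Delta(y_k)$ over the preceding epoch. Since $\Delta\ge0$ and $M-N-B=1$,
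$$\frac1K\sum_{k=1}^K\mathbb E\Delta(y_k)\le\frac{N+BJ}K\,\mathbb E\Delta(w)+\frac{D^2}{\mu NK}+55\mu G^2\le\frac12\mathbb E\Delta(w)+\frac{56DG}R.$$
As $\Delta(w_0)\le DG$, the last stage ends with $\mathbb E\Delta(w)\le113DG/R$. By (5), smoothing adds at most $DG/(2R)$. The final broadcast adds at most $DG/R$.

**Rounds.** A stage uses at most $2K$ calls of Local, $K$ calls of Aggregate and $4B$ collections of the $c_j$. By Lemmas 1 and 3, its expected length is $O(\ell)$ times
$$\frac{R^2}{Np}+\mathbb 1_{\{N>E\}}\frac{nR^2}{mE}+\frac1{mq}\Big(\frac{R^2}B+\mathbb 1_{\{n\le R^2\}}nB\Big).$$
The bracket is at most $R^2/N+3R\min\{\sqrt n,R\}$, and $mq\ge p$. For either choice of $N$, the first two terms sum to at most $R^2/(\rho E)+R/p$. Since $R=O(\kappa)$, a stage costs $O(\ell\mathcal T)$, and there are $O(\ell)$ stages. ∎

**Lemma 6 (Values).** *Let $w\in\mathcal X$ be known to all parties. Each of $g(w)$ and $h^\lambda(w)-h^\lambda(w_0)$ can be estimated to accuracy $\alpha$, with probability at least $1-\delta'$, in $O(\ell\mathcal T\ln(2/\delta'))$ rounds.*

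*Proof.* Let $\nu$ be a subgradient estimate for $h_j$ at a uniform point of the segment $[w_0,w]$. Then $\langle\nu,w-w_0\rangle$ has mean $h_j(w)-h_j(w_0)$ and second moment at most $D^2G^2$. For either quantity, a participating client can therefore report an unbiased local estimate with variance at most $V/E$, where $V=D^2G^2+\sigma_b^2$.

The server has two options.

- Averaging all reports from $t$ rounds gives variance at most $(2\sigma^2+2D^2G^2+V/E)/(mt)$. This uses Assumption 4 and the fact that each local function changes by at most $DG$ between $w_0$ and $w$.
- Averaging the first $a$ reports of every client gives variance at most $V/(naE)$.

By Lemma 1, the cheaper option reaches variance $\alpha^2/32$ in expected time
$$O\Big(1+\frac V{mE\alpha^2}+\frac\ell m\min\Big\{n,\frac{\sigma^2+D^2G^2}{\alpha^2}\Big\}\Big)=O(\ell\mathcal T).$$
Here we used $\min\{n,\kappa^2\}\le\kappa\min\{\sqrt n,\kappa\}$.

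Round reports to multiples of $\alpha$, and abort at eight times this time bound. By Chebyshev's and Markov's inequalities, the estimate is available and $\alpha$-accurate with probability at least $3/4$. Take the median of $O(\ln(2/\delta'))$ repetitions, assigning the value zero to aborted ones. ∎

### A.2 Proof of Theorem 1

Abort each run of Solve at eight times the bound of Lemma 5, and return $w_0$ in that case. Since $115DG/R<\alpha/8$, a run returns an $\alpha$-minimizer of $h^\lambda$ with probability at least $3/4$.

There are $O(\ell)$ probes. Use $O(\ell)$ runs per probe and $\delta'$ of order $\delta/\ell^2$ in Lemma 6. The total length is $O(\ell^4\mathcal T)$. With probability at least $1-\delta$, every probe returns a pair satisfying
$$h^\lambda(w)\le\min_{\mathcal X}h^\lambda+3\alpha,\qquad|\hat g-g(w)|\le\alpha.$$
We work on this event.

If the algorithm stops in step 1, then $f(w_-)\le f(w^*)+3\alpha$ and $g(w_-)\le6\alpha$, as required. Otherwise, feasibility of (1) gives $\hat g_+\le4\alpha$ in step 2. Hence $\hat g_->5\alpha\ge\hat g_+$ throughout, and the equation in step 4 has a solution.

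Let $\lambda=\lambda_-<1$ be the final left endpoint. The difference $h^\lambda(w)-h^\lambda(w^*)$ is $2DG$-Lipschitz in $\lambda$. Since $g(w^*)\le0$, both final points satisfy
$$(1-\lambda)(f(w_\pm)-f(w^*))+\lambda g(w_\pm)\le4\alpha.$$
Let $\bar f$ and $\bar g$ be the averages of $f(w_\pm)$ and $g(w_\pm)$ with the weights of step 4. Then $4\alpha\le\bar g\le6\alpha$, so
$$(1-\lambda)(\bar f-f(w^*))\le4\alpha-\lambda\bar g\le4\alpha(1-\lambda).$$
Divide by $1-\lambda>0$. Convexity gives $f(\bar w)-f(w^*)\le4\alpha$ and $g(\bar w)\le6\alpha=\epsilon$. ∎

### A.3 Proof of Theorem 2

It suffices to bound $T$ below by each term of (2) separately.

For the first three terms we use $g_j\equiv0$ and exact oracles, which may also reveal $f_j(w)$. The domain is the ball of radius $D/2$ about $w_0=0$. Each compressor *delivers* its input with probability $q$ (or $q_0$ for the server) and otherwise outputs zero. This satisfies Assumption 3. The uplink coins of a round are independent in the independent regime and equal in the shared regime. We call the coins and the sets $\mathcal S_t$ the *schedule*.

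For $c\le r$ and $i\le K$, let $\theta_{c,i}$ be independent random sign vectors of unit norm, each supported on its own block of $d_0$ coordinates. They are orthonormal. Write $x_{c,i}=\langle\theta_{c,i},w\rangle$ and fix $\gamma>0$.

A *label* $k\in\{0,\dots,K\}^r$ *covers* the directions $\theta_{c,i}$ with $i\le k_c$. A point is *$k$-blind* if $|x_{c,i}|\le\gamma$ for every uncovered direction. Each instance below comes with maps $\Phi_j(k)\ge k$ having this property:

> (∗) At $k$-blind points, the answer of client $j$'s oracle equals a function of the point and of the directions covered by $\Phi_j(k)$.

Give every party the initial label zero. A sampled client applies $\Phi_j$ to its label $E$ times, once per allowed call. The receiver of a delivered vector takes the coordinatewise maximum of its own label and the sender's. Labels therefore depend only on the schedule.

**Lemma 7.** *If $d_0$ is large enough, the output is blind for the server's final label with probability at least $3/4$.*

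*Proof.* Let $L$ bound the expected total length of the side messages. With probability at least $7/8$, their transcript lies in the finite set $\mathcal Z$ of transcripts of length at most $8L$. This set does not depend on $d_0$.

Condition on the schedule and the protocol's randomness. For each $\zeta\in\mathcal Z$, define a simulated run. In it the received side messages are read from $\zeta$, and every oracle call is answered by the function in (∗). Extend the protocol arbitrarily to histories that cannot otherwise occur.

By induction, each party's state in this run depends only on the directions its label covers. Its queries, and the server's output, are thus independent of the uncovered directions. By Hoeffding's inequality, all these points in all simulated runs are blind, except with probability at most
$$2|\mathcal Z|(mET+1)rK\exp(-2d_0\gamma^2/D^2).$$
This is at most $1/8$ for large $d_0$. Outside this event, if the true transcript is $\zeta\in\mathcal Z$, then (∗) shows by induction that the true run coincides with the run simulated for $\zeta$. ∎

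Hence, with probability at least $1/2$, the output is both blind and an $\epsilon$-solution.

#### A.3.1 Communication terms

Let $1\le r\le\min\{n/2,(\kappa/64)^2\}$ be an integer, and set
$$K=\Big\lfloor\frac\kappa{64\sqrt r}\Big\rfloor,\qquad a=\frac D{2\sqrt{rK}},\qquad\gamma=\frac a{6K}.$$
With $x_{c,0}:=a$, define the links $\psi_{c,i}(w)=\max\{0,\,x_{c,i-1}-x_{c,i}-2\gamma\}$.

Form $2r$ disjoint groups of $\lfloor n/(2r)\rfloor\ge n/(4r)$ clients, one for each chain $c$ and each parity. A client's objective is $G/\sqrt K$ times the sum of the links of its chain whose index has its parity. Remaining clients have objective zero. Links of equal parity use disjoint directions, so each $f_j$ is $G$-Lipschitz.

The minimum of $f$ is zero, attained at $a\sum\theta_{c,i}$. If $|x_{c,K}|\le\gamma$, then $\sum_i\psi_{c,i}\ge a-(2K+1)\gamma\ge a/2$. If this holds for at least half of the chains, then
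$$f(w)\ge\frac G{4r\sqrt K}\cdot\frac r2\cdot\frac a2=\frac{DG}{32K\sqrt r}>\epsilon.$$
So with probability at least $1/2$, the server's final label equals $K$ on more than $r/2$ chains.

At a $k$-blind point, all links with $i\ge k_c+2$ vanish, and the oracle assigns vanishing links the zero subgradient. Thus (∗) holds when $\Phi_j$ raises $k_c$ by one exactly if client $j$ owns link $(c,k_c+1)$.

Let $\bar k$ be the label of the last delivered broadcast, initially zero. No client owns two consecutive links. By induction, every party's label on chain $c$ is therefore $\bar k_c$ or $\bar k_c+1$. It follows that:

- a delivered upload raises the sum of the server's label coordinates by at most one;
- a delivered broadcast raises each $\bar k_c$ by at most one;
- the server's label on a chain rises by at most one per round, and only if some upload is delivered.

The expected number of delivered uploads is $mqT$, so $mqT\ge rK/4$. The largest admissible $r$ gives
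$$T\gtrsim\frac{\kappa\min\{\sqrt n,\kappa\}}{mq}.$$

Now take $r=1$, so that $K\ge2$. Reaching label $K$ requires at least $K-1$ delivered broadcasts and at least $K$ rounds with a delivered upload. A round has a delivered upload with probability at most $mq$ in the independent regime, and with probability $q$ in the shared regime. Hence
$$pT\ge(K-1)/2\ge\max\{1/2,\ \kappa/512\}.\tag{12}$$

#### A.3.2 Leading term

Take $r=1$, $K=\lfloor\kappa^2/25\rfloor$ and $\gamma=D/(16K^{3/2})$, and drop the index $c$. Give every client the function
$$f(w)=G\max_{1\le i\le K}(-x_i-3i\gamma).$$
At a $k$-blind point, term $k+1$ strictly exceeds all later terms. With ties broken by smallest index, (∗) holds for $\Phi_j(k)=\min\{k+1,K\}$.

Evaluating at $\frac D{2\sqrt K}\sum_i\theta_i$ gives $f(w^*)\le-DG/(2\sqrt K)$. If $|x_K|\le\gamma$, then $f(w)\ge-DG/(4\sqrt K)$, so the error exceeds $\epsilon$. The expected largest final label is therefore at least $K/2$.

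We bound this label above by cutting time into intervals. If $p=q_0$, cut just before each round whose broadcast is delivered. Otherwise, cut just after each round in which an upload is delivered. The cuts are independent of the sets $\mathcal S_t$, and the expected number of intervals is at most $1+pT$.

Consider an interval $I$. Every broadcast delivered in $I$ carries a label no greater than the largest label at the start of $I$. In the first case this is because the only such broadcast opens the interval. In the second case it is because the server's label is unchanged until the interval ends.

The largest label thus grows during $I$ by at most $E\max_jZ_j$, where $Z_j$ counts client $j$'s participations in $I$. Given the cuts, $Z_j$ is $\mathrm{Binomial}(|I|,m/n)$, so
$$\mathbb E\max_jZ_j\le\ln\big(n\,\mathbb E\exp(Z_1)\big)\le\ln n+2|I|m/n.$$
Sum over the intervals and use $1\le2pT$ from (12):
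$$\frac K{2E}\le(1+pT)\ln n+\frac{2mT}n\le\rho T(3\ln n+2).$$
Therefore $T\gtrsim\kappa^2/(\rho E\ln n)$.

#### A.3.3 Constraint estimation terms

Let $\mathcal X=[-D/2,D/2]$, $f_j(w)=-Gw$ and $g_j(w)=Gw+o_j$, where the offsets have mean $\bar o\in\{-2\epsilon,2\epsilon\}$. An $\epsilon$-solution satisfies $|Gw+\bar o|\le\epsilon$, so it determines the sign of $\bar o$. If a test succeeds with probability at least $45/64$ under both signs, Pinsker's inequality shows that the two laws of its observations have KL divergence at least $0.3$.

For the fourth term, assume $\sigma>0$. Use exact oracles and $o_j=\bar o+\frac\sigma4(Y_j-\bar Y)$, where the $Y_j$ are independent standard Gaussians with average $\bar Y$. By Markov's inequality, $\frac1n\sum_j(o_j-\bar o)^2\le\sigma^2$ with probability at least $15/16$, and then Assumption 4 holds. The protocol thus finds the sign with probability at least $\frac34\cdot\frac{15}{16}=\frac{45}{64}$.

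Suppose $mT\le n/2$. Given the schedule, at most $k\le mT$ fixed offsets can be observed. Their covariance is $\frac{\sigma^2}{16}(I_k-\frac1n\mathbf 1\mathbf 1^\top)$, whose eigenvalue along $\mathbf 1$ is at least $\sigma^2/32$. The two mean vectors differ by $4\epsilon\mathbf 1$, so the divergence is at most $256\,mT\epsilon^2/\sigma^2$. Hence $mT\gtrsim\min\{n,\sigma^2/\epsilon^2\}$.

For the fifth term, assume $\sigma_b>0$. Set all $o_j=\bar o$ and add independent $\mathcal N(0,\sigma_b^2)$ noise to each constraint value. By the chain rule, the divergence is at most $8mET\epsilon^2/\sigma_b^2$. Hence $T\gtrsim\sigma_b^2/(mE\epsilon^2)$. ∎

## B Related Works

**Constraints.** Switching methods originate with Polyak (1967) and were extended to stochastic problems by Lan and Zhou (2020). Our positive threshold plays the same role as theirs. Bisection on a multiplier appears in Xu (2020) and Usmanova et al. (2021). Yu, Lee and Lee (2026) obtain nearly optimal centralized guarantees for stochastic constraints without Slater's condition.

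**Local computation.** Algorithm 2 adapts Katyusha (Allen-Zhu, 2017). Woodworth and Srebro (2016) obtained the $\sqrt n/\epsilon$ complexity by applying accelerated variance reduction to Moreau envelopes, with exact proximal oracles. Trading communication for inner subgradient steps is the idea behind Scaman et al. (2018) and the sliding method of Lan, Lee and Zhou (2020). Thekumparampil et al. (2020) combine sliding with Moreau smoothing. Our local recursion is weighted dual averaging (Nesterov, 2009), and (6) is an inexact-oracle inequality in the spirit of Devolder, Glineur and Nesterov (2014).

**Compression.** Compressing differences from control variates comes from DIANA (Mishchenko et al., 2019). Lemma 2 is a single-term estimator in the sense of Rhee and Glynn (2015). Horváth and Richtárik (2021) debias compressors with a second message, and Zukerman, Hamoud and Levy (2025) do so by multilevel sampling. Yang, Li and Zhang (2026) prove the rate $O(DG/\sqrt{qT})$ for $q=q_0$, with full participation and no functional constraint. They also use erasure compressors for online lower bounds.

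**Lower bounds.** Our hard functions adapt those of Nemirovski (1994), Arjevani and Shamir (2015), and Woodworth and Srebro (2016). Woodworth et al. (2018) showed that the depth of the information-flow graph limits parallel optimization.

### B.1 Novelty in Comparison to Baselines

The contribution is the joint characterization (2), in both regimes. Its main new element is $\rho$. Section A.3.2 bounds the depth of the random graph created by sampling and compression together, and Lemma 5 attains that depth, up to logarithms, with heterogeneous clients while meeting the communication bounds.

Islamov et al. (2025) state a lower bound $\Omega(DG/\sqrt{qT})$ under full participation, which Theorem 1 beats when $q$ is small. Their instance gives all clients the same function, so a client that keeps its own local iterates can minimize it alone. That bound therefore does not extend to the protocols of Section 2.
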